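# Lower Bounds on the Complexity of Bubble Decoding with Memory for Spinal Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bubble decoding with memory (BD-M), proposed by Li, Wu, Jiao, Zhang and Zhang, reuses the decoding tree of a Spinal code between attempts. With $n$ message bits and beam width $B$, it still evaluates $\Theta(n^2B)$ nodes per pass. We show that little more can be saved without changing the decoder. The setting is ideal Spinal codes over the binary symmetric channel (BSC) or the additive white Gaussian noise (AWGN) channel, with $B\to\infty$ at most polynomially in $n$. We study passes in which the decoder loses the correct path early, including every pass after the first that ends at a rate above capacity.

First, for every puncturing order, an explicit constant fraction of the survivors that BD-M recomputes really change, in expectation. Second, if the rate at the start of the pass is below the logarithm of the alphabet size, any algorithm that reproduces the bubble decoder's decisions needs $\Omega(n^2B/\log n)$ expected hash evaluations, even with unlimited memory. For a uniformly random order the bound is $\Omega(n^2B)$, so BD-M is then optimal up to a constant factor.

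## I. Introduction

### A. Background

Spinal codes [1] are rateless tree codes built from a hash function. They approach the capacity of the BSC and the AWGN channel [2]. Their standard decoder, the bubble decoder, goes through the tree layer by layer and keeps the $B$ cheapest nodes of each layer.

Puncturing lets the receiver attempt decoding after every symbol. This raises the rate, but it turns one decoding per pass into order $n$ decodings. Consecutive attempts differ in only one received symbol, so one may hope that they share nearly all their work.

### B. Literature Review

Li *et al.* [3] examined this possibility. Their Theorem 5 says that a symbol of layer $i$ leaves the earlier layers unchanged. BD-M stores those layers and rebuilds the rest, so it makes exactly the decisions of the bubble decoder. This is cheap in the second stage of their thresholded incremental tail transmission (TITT) scheme, where all symbols belong to the last layer. In the first stage, which uses uniform puncturing, it saves a factor of about two. Their analysis leaves open whether the rebuilt layers really change, and whether a larger memory would help. Later analyses of Spinal codes, such as [4], [5], concern the maximum-likelihood error probability.

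The closest lower bounds concern a single search of a fixed tree. Jacobs and Berlekamp [6] bound the computation of sequential decoding, and Pemantle [7] bounds the cost of finding a nearly optimal path in a random tree. Neither shows that the work for nearly identical inputs must add up. We know of no earlier lower bound on the total work of successive bubble decoding attempts.

Once the correct path is lost, the bubble decoder is a branching random walk with selection. Our Lemmas 2 and 3 adapt the diameter estimate and the monotone coupling of Bérard and Gouéré [8] for that process. Lemma 1 is a version of the argument in [6], and Lemma 4 uses a theorem of Huang and Liu [9]. We also use the cycle lemma [10], and a principle from learning theory [11]: a rule that overfits cannot be stable.

### C. Contributions

All results are asymptotic, concern ideal codes, and hold under Assumption 1 below.

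Theorem 1 is a converse to Theorem 5 of [3]. For every puncturing order, a constant fraction of the survivors recomputed by BD-M are replaced. Over the BSC with segment length $k=4$ and crossover probability $0.05$, this fraction is at least $46\%$ over passes 2 to 5.

Theorem 2 applies when the rate is below the logarithm of the alphabet size. It covers any algorithm that returns the bubble decision after every $w$-th symbol. Such an algorithm needs $\Omega(n^2B/\max\{w,\log n\})$ evaluations for every order, and $\Omega(n^2B/w)$ for a random order. Decoding from scratch costs $O(n^2B/w)$. Memory therefore saves only a constant factor when the order is random or $w\ge\log n$. The algorithm may err with a small probability, which can be a constant when $B$ is at most a small power of $n$.

### D. Organization

Section II gives the model. Section III bounds the change of the decoding tree, and Section IV treats arbitrary algorithms. Section V evaluates the constants, and Section VI concludes. The lemmas are proved in the appendices.

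## II. Preliminaries

### A. Encoding Process of Spinal Codes

A uniformly distributed $n$-bit message is cut into $d=n/k$ segments of $k$ bits. Put $K=2^k$. The prefixes of $i$ segments are the nodes at *layer* $i$ of a $K$-ary tree. The prefixes of the message form the *correct path*.

Each node $v$ has a spine value, obtained by hashing its parent's value with its last segment. This value generates symbols $x_{v,1},x_{v,2},\dots$ in a finite alphabet $\Omega$ with $|\Omega|\ge2$. We study the *ideal* code, in which all these symbols are independent and uniform.

### B. Rateless Transmission

The channel is either a BSC with crossover probability in $(0,1/2)$, or an AWGN channel with $\Omega\subset\mathbb R$. Let $y_{i,j}$ be the output for the $j$-th symbol of the correct node at layer $i$. Pass $j$ delivers $y_{1,j},\dots,y_{d,j}$ in some order.

Fix $\ell\ge1$ and consider pass $\ell+1$. Its *order* is a permutation $g_1,\dots,g_d$ of the layers. *Round* $0$ is the end of pass $\ell$, and round $t\in\{1,\dots,d\}$ adds $y_{g_t,\ell+1}$.

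### C. Decoding Process of Spinal Codes

Let $z(x,y)$ be the Hamming distance (BSC) or the squared Euclidean distance (AWGN), minus its minimum over $x\in\Omega$. The subtraction changes no comparison within a layer. Put $b(y)=\max_x z(x,y)$.

The cost $C_t(v)$ is the sum of $z$ along the path to $v$, over all symbols received by round $t$. Write $z_t(v)=C_t(v)-C_{t-1}(v)$.

In round $t$ the decoder starts from the root. The *candidates* at layer $j$ are the children of the survivors at layer $j-1$. The *survivors* $S_t(j)$ are the $B$ cheapest candidates, or all candidates if there are fewer. The *decision* is the cheapest survivor at layer $d$. Ties are broken lexicographically. Let $\alpha_t(j)$ and $\theta_t(j)$ be the smallest and largest costs in $S_t(j)$.

BD-M recomputes $S_t(j)$ for $j\ge g_t$. This amounts to $d(d+1)/2$ lists per pass.

### D. Constants and Standing Assumption

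Let $P$ be the joint law of a uniform input $X$ and its output $Y$. Let $X'$ be uniform and independent of $Y$. On both channels $b(Y)$ has finite exponential moments of every order. Define

$$\mu=\mathbb E\,z(X',Y),\qquad \beta=\mathbb E\,b(Y)^2,$$

$$\psi_s(y)=-\ln\mathbb E\,e^{-sz(X',y)},\qquad \Lambda(s)=\mathbb E\,\psi_s(Y),$$

$$V_\lambda=\sup_{s>0}\frac{\lambda\Lambda(s)-\ln K}{s},\qquad \gamma=\mu-(V_{\ell+1}-V_\ell).\tag{1}$$

Here $V_\lambda$ is the cost per layer of the best wrong path after $\lambda$ passes. Since $0\le\psi_s\le\ln|\Omega|$ and $\Lambda(s)\to\ln|\Omega|$, we have $V_\lambda\ge0$, with strict inequality exactly when $\lambda\log_2|\Omega|>k$.

We also have $0<\gamma\le\mu$. To see positivity, note that $\Lambda$ is concave, $\Lambda(0)=0$, and $\Lambda(s)<\mu s$ for $s>0$ by Jensen's inequality. Put $s_0=\ln K/((\ell+1)\mu)$. For $\lambda=\ell+1$, the ratio in (1) is nonpositive when $s\le s_0$, and at most $V_\ell+\Lambda(s_0)/s_0$ otherwise. Hence $\gamma\ge\mu-\Lambda(s_0)/s_0>0$.

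Let $R=\ln K/(\ell+1)$ be the rate in nats at the end of the pass, and let $U$ be the uniform law on $\Omega$. Define the Pareto exponent by

$$\rho=\inf_{\tilde P:\ J(\tilde P)<R}\ \frac{D(\tilde P\|P)}{R-J(\tilde P)},\qquad J(\tilde P)=D(\tilde P\,\|\,U\times\tilde P_Y),$$

where $\tilde P$ ranges over joint laws of an input and an output.

**Assumption 1.** The channel, $k$ and $\ell$ are fixed. As $n\to\infty$, we have $B\to\infty$ and $B\le n^a$, for a fixed $a>0$ with $a\rho<1$.

If $R>I(X;Y)$, then $\tilde P=P$ gives $\rho=0$, and every $a$ is allowed. This covers the passes that the TITT scheme completes above capacity. At lower rates $\rho$ is finite, so the assumption holds for small enough $a$.

An event has *overwhelming probability* if its failure probability decays faster than every power of $n$. All estimates below are uniform in the order $g$.

## III. Lower Bound on the Change of the Decoding Tree

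The number of survivors replaced during the pass is

$$\Gamma=\sum_{t=1}^d\sum_{j=1}^d N_t(j),\qquad N_t(j)=|S_t(j)\setminus S_{t-1}(j)|.$$

Any implementation that maintains the survivor lists must make $\Gamma$ insertions. Theorem 5 of [3] gives $\Gamma\le Bd(d+1)/2$.

**Theorem 1 (Lower bound on the number of replaced survivors).** Under Assumption 1, for every order,

$$\mathbb E\,\Gamma\ \ge\ (\kappa-o(1))\,\frac{Bd^2}{2},$$

where $\kappa=\gamma$ over the BSC and $\kappa=\gamma^2/\beta$ over the AWGN channel.

The idea is that the old survivors are independent of the new symbol, whereas the new survivors fit it better than chance. We need four lemmas.

**Lemma 1.** There is $\varepsilon_0\in(0,1/3)$ such that, with $m=\lceil n^{1-\varepsilon_0}\rceil$, the following has overwhelming probability: the correct node at layer $m$ belongs to none of $S_0(m),\dots,S_d(m)$.

*Proof.* See Appendix A.

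Define the *decoupled model* by redrawing the code symbols of the correct path at layers beyond $m$, while keeping the received symbols. In those layers, all code symbols and received symbols are then independent, and they are independent of the first $m$ layers.

On the event of Lemma 1, the two models have the same survivors and survivor costs in every round. A polynomially bounded count determined by these and by the received symbols therefore has the same expectation in both, up to $o(1)$. **We use the decoupled model from now on, except in Lemma 6.**

Put $h=\lceil\log_KB\rceil$, and define

$$b_i=\sum_{j\le\ell+1}b(y_{i,j}),\qquad \Delta_j=b_{j-h+1}+\dots+b_j,\qquad \Delta=\mathbb E\,\Delta_j=O(\log B).$$

**Lemma 2.** For every realization, every round $t$ and every $j\ge h$, we have $\theta_t(j)-\alpha_t(j)\le\Delta_j$.

*Proof.* See Appendix B.

A *causal rule* starts from $B$ nodes at layer $m$, with initial costs $\mathbf x\in\mathbb R^B$, both determined by the first $m$ layers. At each later layer $i$, it keeps $B$ children of the nodes kept at layer $i-1$. It may use all code and received symbols of layers up to $i$, including those of future rounds.

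**Lemma 3.** Fix a round $t$ and a layer $j>m$. Let $\varphi:\mathbb R^B\to\mathbb R$ be the average, the minimum, or the indicator that the minimum exceeds a given number. Let $\Phi_t(\mathbf x)$ be the expected value of $\varphi$ on the costs at layer $j$, for the round-$t$ bubble decoder started from $\mathbf x$ at layer $m$.

Then $\Phi_t$ is symmetric and nondecreasing. Given the first $m$ layers, every causal rule started from $\mathbf x$ and scored with the round-$t$ branch costs has expected value at least $\Phi_t(\mathbf x)$.

*Proof.* See Appendix C.

For the average and the minimum, adding a constant to all entries of $\mathbf x$ adds the same constant to $\Phi_t$.

**Lemma 4.** For every $\varepsilon>0$, the following hold with overwhelming probability for all $j>m$ and all $t$.

1. Every node $v$ at layer $j$ has $C_0(v)\ge V_\ell j-\varepsilon d$.
2. $\theta_t(j)\le V_{\ell+1}j+\varepsilon d$.

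Moreover, $\mathbb E\,\alpha_0(j)\ge V_\ell j-o(d)$ and $\mathbb E\,\theta_d(j)\le V_{\ell+1}j+o(d)$, uniformly in $j$.

*Proof.* See Appendix D.

**Proof of Theorem 1.** Fix $j>m$. Let $\langle\cdot\rangle_t$ denote the average over $S_t(j)$, take $\varphi$ to be the average, and put

$$f_t=\mathbb E\big[\langle C_t\rangle_t-\alpha_t(m)\big].$$

Lemmas 2 and 3 give $\Phi_t(\mathbf 0)\le f_t\le\Phi_t(\mathbf 0)+\Delta$. There are three kinds of rounds.

If $g_t>j$, then $f_t=f_{t-1}$.

If $g_t\le m$, then $\Phi_t=\Phi_{t-1}$, so $f_t-f_{t-1}\ge-\Delta$.

If $m<g_t\le j$, then rounds $t-1$ and $t$ agree through layer $m$. The round-$t$ decoder is a causal rule, and we may score it with the costs of round $t-1$. Lemma 3 gives $\mathbb E\langle C_{t-1}\rangle_t\ge\mathbb E\langle C_{t-1}\rangle_{t-1}$, which is equivalent to

$$\mathbb E\langle z_t\rangle_t\le f_t-f_{t-1}.\tag{2}$$

The set $S_{t-1}(j)$ is independent of the code symbols and the received symbol first used in round $t$. Hence $\mathbb E\langle z_t\rangle_{t-1}=\mu$. The two lists differ in $N_t(j)$ members, and $0\le z_t\le b(y_{g_t,\ell+1})$. Together with (2), this gives

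$$\mathbb E\big[b(y_{g_t,\ell+1})\,N_t(j)/B\big]\ \ge\ \mu-(f_t-f_{t-1}).$$

Sum over the $j-m$ rounds of the third kind. Lemma 4 and $\mathbb E\,\alpha_0(m)=O(m)$ give $f_d-f_0\le(\mu-\gamma)j+o(d)$. Also $m\Delta=o(d)$. Therefore

$$\sum_{t:\ m<g_t\le j}\mathbb E\big[b(y_{g_t,\ell+1})\,N_t(j)/B\big]\ \ge\ \mu(j-m)-(f_d-f_0)-m\Delta\ \ge\ \gamma j-o(d).\tag{3}$$

Over the BSC, $b=1$. Over the AWGN channel, the Cauchy–Schwarz inequality and $N_t(j)\le B$ bound the square of the left side of (3) by $\beta j\sum_t\mathbb E N_t(j)/B$. In both cases,

$$\sum_t\mathbb E N_t(j)\ge B(\kappa j-o(d)),$$

uniformly in $j$. Summing over $j$ completes the proof. ∎

**Remark 1.** The proof estimates the effect of no single symbol. The right sides of (2) telescope to a quantity that does not depend on the order, which is why the constant is the same for all orders.

## IV. Lower Bound for Arbitrary Algorithms with Memory

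### A. Problem Formulation

Theorem 1 leaves two possible savings. An algorithm could store discarded nodes in case they return, or it could find the decision without building the lists. The following model allows both.

An algorithm learns the code by *evaluating* nodes. One evaluation reveals all symbols of one node. As in the hash chain, a node can be evaluated only after its parent, and the root is free. Memory, randomness and all other computation are free. The algorithm may even know the order and all received symbols in advance.

Let $1\le w\le d$. The *attempts* are the positive rounds divisible by $w$, together with round $d$. An algorithm is *$\delta$-faithful* if, at each attempt, it outputs the bubble decision with probability at least $1-\delta$. Probabilities are over the message, the code, the noise, the algorithm's coins, and the order if it is random. Let $W$ be the number of distinct nodes evaluated by the end of the pass.

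Decoding from scratch is $0$-faithful and has $W\le KBd\lceil d/w\rceil$.

### B. The Lower Bound

**Theorem 2 (Lower bound on the number of hash evaluations).** Suppose that Assumption 1 holds and that $\ell\log_2|\Omega|>k$. There are constants $c,A>0$, depending only on the channel, $k$, $\ell$ and $a$, with the following property. For all large $n$, every $w$, and every $\delta$-faithful algorithm with $\delta\le c\min\{1,nB^{-A}\}$:

(a) for every order,

$$\mathbb E\,W\ge \frac{c\,Bd^2}{\max\{w,\ln n\}};$$

(b) for a uniformly random order, independent of everything else,

$$\mathbb E\,W\ge \frac{c\,Bd^2}{w}.$$

The proof finds order $Bd$ nodes that each attempt must evaluate. It then shows that different attempts need largely different nodes.

The rate condition gives $V_\ell>0$. Put $j_0=\lfloor dV_\ell/(2V_{\ell+1})\rfloor$ and $r=A_1h$, where the positive integer $A_1$ is fixed in Lemma 5. Call a layer $j\in[j_0,d-r]$ *critical* in round $t$ if

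$$\theta_t(i)>\theta_t(j)\quad\text{for all } j<i\le j+r,\tag{4a}$$

$$\alpha_t(j+r)>\theta_t(j)+\Delta_{j+r}.\tag{4b}$$

Let $\mathcal R_t$ be the set of children of the survivors at critical layers. Every node of $\mathcal R_t$ descends from a node of $S_t(j_0)$.

**Lemma 5.** There are constants $A_1$ and $c_1>0$ such that $|\mathcal R_t|\ge c_1Bd$ with probability $1-o(1)$, uniformly in $t$.

*Proof.* See Appendix E.

**Lemma 6.** In the original model, let $t$ be an attempt of a $\delta$-faithful algorithm. The expected number of nodes of $\mathcal R_t$ not evaluated by round $t$ is at most

$$\delta KB\big(d+r|\Omega|^{(\ell+1)r}\big)+2d.$$

*Proof.* See Appendix F.

Choose $A$ so that $r|\Omega|^{(\ell+1)r}\le B^A$ for large $B$. For any deterministic set $\mathcal T$ of attempts, Lemma 6 and the bound on $\delta$ give, for large $n$,

$$\mathbb E\,W\ \ge\ \mathbb E\Big|\bigcup_{t\in\mathcal T}\mathcal R_t\Big|-2cK(k+1)\,Bd\,|\mathcal T|.$$

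The union can be estimated in the decoupled model. Since $c$ may be taken small, it suffices to find a large enough $\mathcal T$ with

$$\mathbb E\Big|\bigcup_{t\in\mathcal T}\mathcal R_t\Big|\ \ge\ c_2Bd\,|\mathcal T|,\tag{5}$$

where $c_2>0$ does not depend on $c$. Below, a round $t$ is *relevant* if $m<g_t\le j_0$.

### C. Proof of Theorem 2(a)

Let $L=w\lceil A_2\ln n/w\rceil$ for a large constant $A_2$, and let $Q=\lceil d/L\rceil$. For large $n$ we have $L\le d$, so $Q\le2d/L$. Put $t_q=\min\{qL,d\}$ and $\mathcal T=\{t_1,\dots,t_Q\}$. This set of attempts has size of order $d/\max\{w,\ln n\}$.

Block $q$ consists of the rounds in $(t_{q-1},t_q]$, of which $n_q$ are relevant. For a node $v$ at layer $j_0$, let $\hat C_t(v)$ be the part of $C_t(v)$ due to layers beyond $m$. Define

$$Z_q(v)=\hat C_{t_q}(v)-\hat C_{t_{q-1}}(v),\qquad Z_q^*=\max_{v\in S_{t_q}(j_0)}Z_q(v).$$

*Step 1: in many blocks, every survivor fits the new symbols unusually well.* Use Lemma 3 with $j=j_0$ and $\varphi=\min$, and put $F_t=\Phi_t(\mathbf 0)$. Monotonicity gives

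$$F_t+\mathbb E\,\alpha_t(m)\ \le\ \mathbb E\,\alpha_t(j_0)\ \le\ F_t+\mathbb E\,\theta_t(m).\tag{6}$$

By (6) and Lemma 2,

$$\mathbb E\max_{S_{t}(j_0)}\hat C_{t}\ \le\ \mathbb E[\theta_t(j_0)-\alpha_t(m)]\ \le\ F_t+2\Delta.$$

Now view the round-$t_q$ decoder as a causal rule with initial costs $\mathbf 0$, scored in round $t_{q-1}$. Lemma 3 gives

$$\mathbb E\min_{S_{t_q}(j_0)}\hat C_{t_{q-1}}\ \ge\ F_{t_{q-1}}.$$

Subtracting, $\mathbb E Z_q^*\le F_{t_q}-F_{t_{q-1}}+2\Delta$. By (6) and Lemma 4, $F_d-F_0\le(\mu-\gamma)j_0+o(d)$.

Put $\eta=\gamma V_\ell/(8V_{\ell+1})$, so that $\gamma j_0=4\eta d-O(1)$. Since $\Delta=O(\log n)$, a large $A_2$ ensures $2Q\Delta\le\eta d/2$. Thus

$$\sum_{q=1}^Q\mathbb E[\mu n_q-Z_q^*]\ \ge\ \gamma j_0-2Q\Delta-o(d)\ \ge\ 3\eta d.$$

Call block $q$ *good* if $\mu n_q-Z_q^*>\eta L$. The other blocks contribute at most $\eta LQ\le2\eta d$, and each good block contributes at most $\mu L$. The expected number of good blocks is therefore at least $\eta d/(\mu L)\ge\eta Q/(2\mu)$.

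*Step 2: no earlier survivor fits that well.* The union of $S_t(j_0)$ over $t\le t_{q-1}$ has at most $(d+1)B$ nodes. It is independent of the symbols first used in the relevant rounds of block $q$.

For a fixed node $v$, the variable $Z_q(v)$ is a sum of $n_q\le L$ independent nonnegative terms, each with mean $\mu$ and second moment at most $\beta$. The Chernoff bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives

$$\mathbb P\big(Z_q(v)\le\mu n_q-\eta L\big)\le e^{-\eta^2L/(2\beta)}.$$

For large $A_2$, a union bound shows that, with probability $1-o(1)$, this happens for no block and no earlier survivor.

On that event, the sets $S_{t_q}(j_0)$ of the good blocks are pairwise disjoint, and hence so are their sets $\mathcal R_{t_q}$. Lemma 5 now gives

$$\mathbb E\Big|\bigcup_q\mathcal R_{t_q}\Big|\ \ge\ c_1Bd\Big(\frac{\eta}{2\mu}-o(1)\Big)Q,$$

which proves (5). ∎

### D. Proof of Theorem 2(b)

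A survivor of round $t$ fits past symbols better than chance, but it fits future symbols only by chance. Its own symbols therefore indicate when it was selected.

Put $\tau=\mu-\gamma/2$. For a node $v$ at layer $j_0$, define

$$H_t(v)=\sum_{\text{relevant }t'\le t}\big(\tau-z_{t'}(v)\big),\qquad 0\le t\le d.$$

The *stamp* of $v$ is the first round at which $H_t(v)$ is maximal. Descendants of $v$ inherit its stamp. Since each node has one stamp,

$$\Big|\bigcup_{t\in\mathcal T}\mathcal R_t\Big|\ \ge\ \sum_{t\in\mathcal T}\big|\{u\in\mathcal R_t:\ u\text{ has stamp }t\}\big|.\tag{7}$$

Let $\mathcal T$ consist of the attempts with $d-t\le\gamma j_0/(4\mu)$. Then $|\mathcal T|\ge\gamma j_0/(4\mu w)$, which is of order $d/w$.

Fix $t\in\mathcal T$. At least $j_0-m-(d-t)$ of the first $t$ rounds are relevant. On the event of Lemma 4, every $v\in S_t(j_0)$ has $C_t(v)-C_0(v)\le(\mu-\gamma)j_0+2\varepsilon d$. For small $\varepsilon$ and large $n$, it follows that

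$$H_t(v)\ \ge\ \frac{\gamma j_0}{2}-\mu(m+d-t)-2\varepsilon d\ \ge\ \frac{\gamma j_0}{5}.\tag{8}$$

Let $G_t$ be the event that $H_t(v)\ge\gamma j_0/5$ for all $v\in S_t(j_0)$ and that $|\mathcal R_t|\ge c_1Bd$. By (8) and Lemma 5, $\mathbb P(G_t)=1-o(1)$.

Condition on the *set* $\{g_1,\dots,g_t\}$. Condition also on all code and received symbols, except the $(\ell+1)$-th symbols of those layers in $(m,j_0]$ that lie outside this set. This determines the round-$t$ survivors and $H_t$. It also determines $\mathcal R_t$ and $G_t$, because $\Delta_{j+r}$ in (4b) involves only layers beyond $j_0$. The order of the first $t$ rounds remains uniform and independent of the later steps of $H$.

Assume $G_t$, and fix $v\in S_t(j_0)$.

*The past.* Suppose that $t$ numbers, each at most $\mu$, have sum $H>0$. The cycle lemma says that at least $H/\mu$ of their $t$ cyclic shifts have all partial sums positive.

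To verify this, extend the numbers periodically, with partial sums $\sigma_i$. The sequence $\min_{i'\ge i}\sigma_{i'}$ grows by $H$ over a period. It grows from $i$ to $i+1$ only if all later partial sums exceed $\sigma_i$, and then by at most $\mu$.

Apply this to the first $t$ steps of $H(v)$, read backwards. With conditional probability at least $\gamma j_0/(5\mu d)$, we have $H_t(v)>H_{t'}(v)$ for all $t'<t$.

*The future.* The later relevant steps are independent copies of $\tau-z(X',Y)$, whose mean is $-\gamma/2$. A random walk with negative drift stays nonpositive forever with some probability $p_0>0$.

Thus $v$ has stamp $t$ with conditional probability at least $p_0\gamma j_0/(5\mu d)$, which is bounded away from zero. The same holds for each node of $\mathcal R_t$. Taking expectations in (7) proves (5). ∎

**Remark 2.** Both theorems concern reproducing the bubble decoder, including its wrong decisions, as BD-M does. They do not constrain a receiver that only has to recover the message eventually.

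## V. Numerical Results

Over the BSC, $\mu=1/2$. We have $V_\lambda=0$ for $\lambda\le k$, and otherwise $V_\lambda=\lambda h_2^{-1}(1-k/\lambda)$, where $h_2$ is the binary entropy on $[0,1/2]$. So $\gamma$ does not depend on the crossover probability. Table I evaluates it for $k=4$, the value used in the rate simulations of [3].

**Table I. The constant of Theorem 1 over the BSC, $k=4$**

| Pass $\ell+1$ | 2, 3, 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| $V_{\ell+1}$ | 0 | 0.156 | 0.369 | 0.614 | 0.880 |
| $\gamma$ | 0.500 | 0.344 | 0.287 | 0.255 | 0.233 |
| $1/\gamma$ | 2.00 | 2.90 | 3.49 | 3.92 | 4.29 |

At crossover probability $0.05$, passes 2 to 5 end above capacity and lie in the first stage of TITT. Their average $\gamma$ is $0.461$. Over these passes, no implementation that maintains the lists can reduce the expected number of entries written by BD-M by more than a factor of $2.17$. These values are limits for large $n$ and $B$, not estimates for short messages.

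## VI. Conclusions

For ideal Spinal codes under Assumption 1, a constant fraction of what BD-M recomputes really changes, whatever the puncturing order. When also $\ell\log_2|\Omega|>k$, no algorithm with the same decisions improves on BD-M by more than a constant factor for a random order, or by more than $O(\log n)$ for any order.

Two questions remain open. One is whether the logarithm in Theorem 2(a) can be removed. The other is whether Theorem 2 tolerates a constant error probability for every polynomial beam width.

## Appendix A: Proof of Lemma 1

Choose $\tilde P$, with $D=D(\tilde P\|P)$ and $J=J(\tilde P)$, and choose $\eta>0$, so that $a(D+\eta)<R-J-2\eta$. Define $\varepsilon_0$ by

$$1-3\varepsilon_0=\frac{a(D+\eta)}{R-J-2\eta}.$$

Let $N$ be the least multiple of $\ell+1$ with $N(R-J-2\eta)\ge a\ln n$. Divide the first $m$ layers into windows of $N/(\ell+1)$ layers.

Fix a round and a window. Condition on all data of the earlier layers, including the message prefix, and on the code outside the subtree of that prefix. At the end of the window, the survivors include at most $B$ of the $e^{NR}$ continuations of the prefix. This list is a function of the code and of the window's $N$ received symbols.

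Consider three laws for the $N$ pairs of sent and received symbols: $P^N$, $\tilde P^N$ and $(U\times\tilde P_Y)^N$. Keep the law of everything else unchanged. Under the third law, the correct continuation is independent of the list, so it is listed with probability at most $Be^{-NR}$.

Under $\tilde P^N$, the law of large numbers gives two bounds with probability $1-o(1)$. The likelihood ratio to the third law is at most $e^{N(J+\eta)}$, and the likelihood ratio to $P^N$ is at most $e^{N(D+\eta)}$.

By the first bound, the correct continuation is listed with $\tilde P^N$-probability at most $Be^{-N(R-J-\eta)}+o(1)=o(1)$. By the second, it is missing with $P^N$-probability at least

$$(1-o(1))\,e^{-N(D+\eta)}=\Omega(n^{-1+3\varepsilon_0}).$$

This holds uniformly in the conditioning, and there are $\Omega(m/\log n)$ windows. For large $n$, the correct path therefore survives them all with probability at most $\exp(-n^{\varepsilon_0})$. A union bound over the rounds finishes the proof. ∎

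## Appendix B: Proof of Lemma 2

Every branch at layer $i$ has cost in $[0,b_i]$. By induction on $i\le h$, at least $\min\{B,K^i\}$ survivors at layer $j-h+i$ have cost at most

$$\alpha_t(j-h)+b_{j-h+1}+\dots+b_{j-h+i}.$$

Indeed, all children of such survivors are candidates that meet the next bound. Taking $i=h$ gives $\theta_t(j)\le\alpha_t(j-h)+\Delta_j\le\alpha_t(j)+\Delta_j$. ∎

## Appendix C: Proof of Lemma 3

Take any $B$ nodes at layer $i\ge m$, chosen using layers up to $i$. The round-$t$ costs of their outgoing branches form a $B\times K$ array $(\zeta_{q,e})$. Its entries are independent and identically distributed given the received symbols of layer $i+1$. Its law depends neither on the earlier layers nor on the chosen nodes.

Set $\Phi^{(j)}=\varphi$ and

$$\Phi^{(i)}(\mathbf x)=\mathbb E\,\Phi^{(i+1)}\big(\text{the $B$ smallest of the numbers }x_q+\zeta_{q,e}\big).$$

By backward induction, each $\Phi^{(i)}$ is symmetric and nondecreasing, and $\Phi^{(m)}=\Phi_t$.

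Any other choice of $B$ candidates has a sorted cost vector that is at least as large in every coordinate. Hence $\Phi^{(i)}$, evaluated on the costs kept by a causal rule at layer $i$, is a submartingale in $i$. Comparing layers $m$ and $j$ proves the claim. ∎

## Appendix D: Proof of Lemma 4

For part 1, choose $s$ with $\ell\Lambda(s)-\ln K\ge s(V_\ell-\varepsilon/4)$. Given the received symbols $\mathbf y$,

$$\mathbb E\Big[\sum_{v\text{ at layer }j}e^{-sC_0(v)}\ \Big|\ \mathbf y\Big]\le K^j\exp\Big(-\sum_{m<i\le j}\ \sum_{e\le\ell}\psi_s(y_{i,e})\Big).\tag{9}$$

Since $\psi_s$ is bounded and $m=o(d)$, Hoeffding's inequality makes the double sum at least $\ell j\Lambda(s)-s\varepsilon d/4$ with overwhelming probability. Markov's inequality then bounds the conditional probability that part 1 fails at layer $j$ by $e^{-s\varepsilon d/2}$.

For part 2 we use [9, Theorem 3.4], the law of large numbers for the minimum of a branching random walk in a time-random environment. In our setting it states the following. Let $M_i$ be the least cost of a path of length $i$ in a full $K$-ary tree with $\lambda$ symbols per layer, where the code and received symbols are independent. Then $M_i/i\to V_\lambda$ almost surely.

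The moment conditions of that theorem follow from those of $b(Y)$. Since $M_i/i$ is bounded in $L^2$, the means converge as well.

Take $\lambda=\ell+1$ and fix $i_0$ with $\mathbb E M_{i_0}\le(V_{\ell+1}+\varepsilon/4)i_0$. For large $n$ we have $B\ge K^{i_0}$. Consider the following causal rule, started from $S_t(m)$. It picks one node and keeps all its descendants for $i_0$ layers, filling the other places arbitrarily. It then repeats from the descendant that is best with respect to all $\ell+1$ symbols.

The rule's least round-$t$ cost at layer $j$ is at most a sum of $\lfloor(j-m)/i_0\rfloor$ independent copies of $M_{i_0}$, plus at most $m+i_0$ of the $b_i$. By the Chernoff bound, this is at most $V_{\ell+1}j+\varepsilon d/2$ with overwhelming probability.

Lemma 3, with $\varphi$ an indicator, transfers this bound to $\alpha_t(j)$. Also $\Delta_j\le\varepsilon d/2$ with overwhelming probability, so Lemma 2 gives part 2. A union bound covers all $j$ and $t$.

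The bounds in expectation follow because all costs lie between $0$ and $\sum_ib_i$, whose second moment is $O(d^2)$. ∎

## Appendix E: Proof of Lemma 5

We omit the subscript $t$. Let $\mathcal J$ be the set of layers $j\in[j_0,d-1]$ with $\theta(i)>\theta(j)$ for all $i>j$.

The sequence $\min_{i\ge j}\theta(i)$ grows from $j$ to $j+1$ only if $j\in\mathcal J$, and then by at most $\theta(j+1)-\theta(j)\le b_{j+1}$. By Lemma 4 and the choice of $j_0$, with overwhelming probability,

$$\sum_{j\in\mathcal J}b_{j+1}\ \ge\ \theta(d)-\theta(j_0)\ \ge\ V_\ell d/3.$$

With probability $1-o(1)$, we have $\sum_ib_i^2\le2d\,\mathbb E b_1^2$. The Cauchy–Schwarz inequality then gives $|\mathcal J|\ge c'd$ for a constant $c'>0$. All but at most $r$ of these layers lie in $[j_0,d-r]$ and satisfy (4a).

Next fix $j\in[j_0,d-r]$. Let $I$ be the least cost added by the first $\ell$ passes along any of the $BK^r$ paths of length $r$ leaving $S(j)$. By Lemma 2, $\alpha(j+r)\ge\theta(j)-\Delta_j+I$. So (4b) holds whenever $I>\Delta_j+\Delta_{j+r}$.

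Choose $s$ with $\nu=\ell\Lambda(s)-\ln K>0$. Since $h\to\infty$, two events have probability $1-o(1)$. First, $\Delta_j+\Delta_{j+r}\le3\Delta$. Second, the sum of $\psi_s$ over the $\ell r$ received symbols involved in $I$ is at least $r(\ell\Lambda(s)-\nu/2)$. On the second event, the computation in (9) gives

$$\mathbb P(I\le3\Delta\mid\mathbf y)\le B\,e^{3s\Delta-r\nu/2}.$$

As $B\le K^h$ and $\Delta=O(h)$, this is $o(1)$ when $A_1$ is large enough.

The expected number of layers that violate (4b) is therefore $o(d)$. By Markov's inequality, at least $c'd/2$ layers are critical with probability $1-o(1)$. Each contributes $KB$ nodes to $\mathcal R_t$. ∎

## Appendix F: Proof of Lemma 6

Let $\hat v$ be the algorithm's output in round $t$. The event that $\hat v$ differs from the decision contributes at most $\delta KBd$. Nodes on the correct path or on the path to $\hat v$ contribute at most $2d$.

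For a node $u$ at layer $j+1$, let $E_u$ be the remaining event: $\hat v$ is the decision, $u\in\mathcal R_t$, $u$ lies on neither path, and $u$ has not been evaluated.

Let $\pi$ be the path that starts at $u$ and follows the lexicographically first child down to layer $j+r$. Given an outcome in $E_u$, overwrite the first $\ell+1$ code symbols of each node of $\pi$ with symbols of cost zero, chosen by a fixed rule.

The received symbols do not change, because $u$ is off the correct path. The output $\hat v$ does not change, because no node in the subtree of $u$ was evaluated. The bubble decoder is unchanged through layer $j$. We claim that it now prunes $\hat v$ by layer $j+r$.

Call a descendant of $S_t(j)$ *cheap* if its original cost is at most $\theta_t(j)$. By (4a) and induction on the layer, every cheap node at layers $j+1,\dots,j+r$ was an original survivor. Each of these layers also had a survivor that was not cheap. So each has at most $B-1$ cheap nodes.

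After the overwrite, the nodes of $\pi$ have the cost of the parent of $u$, which is at most $\theta_t(j)$. No node in the subtree of $u$ ranks before the node of $\pi$ in its layer. Any other candidate that ranks before it has unchanged cost and is therefore cheap. Hence $\pi$ survives to layer $j+r$.

By Lemma 2, every survivor at that layer now has cost at most $\theta_t(j)+\Delta_{j+r}$. The ancestor of $\hat v$ there keeps its original cost, which is larger by (4b). This proves the claim.

The overwritten outcome thus lies in the following event $E_u'$: the parent of $u$ is a survivor, and the first layer at which the path to $\hat v$ leaves the survivors lies in $(j,j+r]$.

Condition on everything except the $(\ell+1)r$ overwritten symbols. When $u$ is off the correct path, these symbols are uniform. If some value of them gives $E_u$, then the zero-cost value gives $E_u'$. Therefore

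$$\mathbb P(E_u)\le|\Omega|^{(\ell+1)r}\,\mathbb P(E_u').$$

No event $E_u'$ occurs when $\hat v$ is the decision, and at most $rKB$ of them occur otherwise. So $\sum_u\mathbb P(E_u')\le\delta rKB$, which completes the proof. ∎

## References

[1] J. Perry, P. A. Iannucci, K. E. Fleming, H. Balakrishnan, and D. Shah, "Spinal codes," in *Proc. ACM SIGCOMM*, 2012.

[2] H. Balakrishnan, P. Iannucci, J. Perry, and D. Shah, "De-randomizing Shannon: The design and analysis of a capacity-achieving rateless code," arXiv:1206.0418, 2012.

[3] A. Li, S. Wu, J. Jiao, N. Zhang, and Q. Zhang, "New upper bounds on the error probability under ML decoding for Spinal codes and the joint transmission-decoding system design," arXiv:2101.07953, 2021.

[4] A. Li, X. Chen, S. Wu, G. C. F. Lee, and S. Sun, "Unified upper bounds on the ML decoding error probability of Spinal codes over fading channels," arXiv:2407.03741, 2024.

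[5] A. Li, S. Wu, X. Chen, and S. Sun, "Error floor of ML-decoded Spinal codes in the finite blocklength regime," arXiv:2501.04989, 2025.

[6] I. M. Jacobs and E. R. Berlekamp, "A lower bound to the distribution of computation for sequential decoding," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[7] R. Pemantle, "Search cost for a nearly optimal path in a binary tree," *Ann. Appl. Probab.*, vol. 19, 2009.

[8] J. Bérard and J.-B. Gouéré, "Brunet–Derrida behavior of branching-selection particle systems on the line," *Commun. Math. Phys.*, vol. 298, 2010.

[9] C. Huang and Q. Liu, "Branching random walk with a random environment in time," arXiv:1407.7623, 2014.

[10] A. Dvoretzky and T. Motzkin, "A problem of arrangements," *Duke Math. J.*, vol. 14, 1947.

[11] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.
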